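\documentclass[a4paper,12pt]{article}
\usepackage[comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\nHD}{nHD}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newenvironment{pf}{\par\noindent\textbf{Proof:}}{\qed\par\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tur\'an densities and the number of terms in the projection formula for the halfspace depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formula of Dyckerhoff and Mozharovskyi expresses the halfspace depth w.r.t.\ $n$ points in $\R^d$ as a minimum of terms, one for each $k$-tuple of points. For fixed $1\le k\le d-2$, data in general position and $n\to\infty$, the fraction of terms needed in the worst case is shown to equal the hypergraph Tur\'an density $t(d-1,k)$. For $k=d-2$ this permits a saving of order $d$ and no more. In dimension four the optimal factor is $2$. In dimension five it is $9/4$ if and only if Tur\'an's tetrahedron conjecture holds. The lower bound holds for error-free adaptive algorithms that see only the values of the terms. It also holds for lists of tuples chosen with full knowledge of the data up to signs. This determines asymptotically, in the worst case, how many flats of a given positive dimension are needed to guard the cells of a simple hyperplane arrangement. Without general position, a fixed list for $k=d-2$ must contain almost all tuples when $d=4$ or $d=5$.
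\end{abstract}

\section{Introduction}

\citet{Tukey75} proposed to measure how central a point is within a data cloud by the least number of observations in a closed halfspace that contains the point. This \emph{halfspace depth} has become a standard tool of multivariate statistics, and exact algorithms for it are limited mainly by the number of projections that they inspect.

Let the point be the origin, and let $X=(x_1,\dots,x_n)$ consist of nonzero vectors that span $\R^d$. The integer depth is
\[
\nHD(X)=\min_{p\ne0}\#\{i\mid p'x_i\ge0\}.
\]
Let $I$ be a set of $k$ labels such that $X_I=(x_i)_{i\in I}$ is linearly independent. The \emph{term} $h_I(X)$ is the sum of two depths of the origin. The first is taken in $\spn X_I$, w.r.t.\ the data in this subspace. The second is taken in $X_I^\perp$, w.r.t.\ the projections of the other data. \citet[Theorem~2]{DM16} prove that, for each $1\le k<d$,
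\begin{equation}\label{eq:DM}
\nHD(X)=\min_{\#I=k}h_I(X).
\end{equation}
Their algorithms evaluate all the terms. We determine how many of them are needed.

\subsection{Previous bounds on the cost of the halfspace depth}

The bivariate depth can be found in time $O(n\log n)$ \citep{RR96}, and \citet{RS98} reduce the trivariate depth to $n$ bivariate ones. Formula~\eqref{eq:DM} with $k=d-2$, found independently by \citet{Liu17}, uses $\binom n{d-2}$ bivariate depths. Constructing the dual arrangement takes time $O(n^{d-1})$ for $d\ge3$ \citep{EOS86}. \citet{CMW13} approximate the depth by sampling projections, and \citet{DM16} close by suggesting that the tuples in~\eqref{eq:DM} be subsampled.

Building on \citet{ES95}, \citet{MOP26} bound from below the number of sidedness queries for the closely related problem of halfspace discrepancy, and they also give conditional bounds on its running time. Such results concern the exponent of $n$. They leave open what fraction of the terms in~\eqref{eq:DM} can be dropped, and in particular whether a saving exponential in $d$ is possible.

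\subsection{Guarding of arrangements and Tur\'an systems}

Our question is related to one of \citet{Bose13}, who ask how many lines, or vertices, of a simple line arrangement are needed to touch every cell. For vertices their worst-case answer is $n^2/6+O(n)$. For lines it is $n-o(n)$ \citep{Ack14,CF13}. The latter result extends to hyperplanes by the work of \citet{CTW17} and \citet{Mil17}. We know of no corresponding result for the flats between vertices and hyperplanes.

A \emph{Tur\'an $(n,m,k)$-system} is a family of $k$-subsets of $\{1,\dots,n\}$ such that every $m$-subset contains a member of the family. Let $T(n,m,k)$ be the least size of such a system. The ratio $T(n,m,k)/\binom nk$ is nondecreasing in $n$, and its limit is the \emph{Tur\'an density} $t(m,k)$. \citet{Turan41} proved $t(m,2)=1/(m-1)$. His tetrahedron conjecture, $t(4,3)=4/9$, is open. Table~\ref{tab} collects bounds that we will refer to; see \citet{GKPW26} and \citet{Jeong26} for recent refinements.

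\begin{table}[ht]
\centering
\caption{Bounds on $t(d-1,d-2)$.}\label{tab}
\smallskip
{\small
\begin{tabular}{cccl}
\toprule
$d$ & lower & upper & sources\\
\midrule
$4$ & $1/2$ & $1/2$ & \citet{Turan41}\\
$5$ & $0.438$ & $4/9$ & \citet{Raz10}; Tur\'an's construction\\
$6$ & $0.263$ & $5/16$ & \citet{Mar09}; \citet{Gir90}\\
any & $1/(d-2)$ & $6.239/(d-1)$ & \citet{deCaen83}; \citet{Pik25}\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Proposal}

A \emph{list} is a family $\F$ of $k$-sets of labels. It is \emph{exact} for $X$ if \eqref{eq:DM} remains true when the minimum is restricted to the linearly independent members of $\F$. The data are in \emph{general position} if any $d$ of them are linearly independent.

We observe that every Tur\'an $(n,d-1,k)$-system is exact for such data. Our main contribution consists of two constructions which show that, for fixed $k\le d-2$, this is asymptotically optimal even if the list may depend on the data.

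In Section~\ref{sec:theory} the list is tailored to one data cloud and only has to be exact for its \emph{sign changes} $(\pm x_1,\dots,\pm x_n)$. These are the clouds that determine the conditional null distribution in a sign test of the type of \citet{Hodges55}. Theorem~\ref{thm:main} also answers the guarding question for all flats of positive dimension. The case $k=1$ is the known result on hyperplanes, and the cases $2\le k\le d-2$ are new.

Section~\ref{sec:alg} gives the pruned algorithm and treats algorithms that choose each tuple from the values of the earlier terms. Section~\ref{sec:ties} shows that general position cannot be dropped. All lower bounds count terms. They do not bound the running time of arbitrary algorithms.

Throughout, $d$ and $1\le k\le d-2$ are fixed, and we write
\[
m=d-1,\qquad \tau=t(m,k).
\]
An $m$-set of labels is \emph{free} if it contains no member of $\F$. A \emph{transversal} of $m$ disjoint sets has one element in each of them.

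\section{Theory}\label{sec:theory}

The hyperplanes $x_i^\perp$ divide $\R^d$ into open cones, called \emph{cells}. On a cell $C$ the number $\#\{i\mid p'x_i>0\}$ has a constant value $n^+(C)$. By \citet[Proposition~1]{DM16}, the depth is the least of these values. A linearly independent set $I$ \emph{guards} $C$ if $\overline C\cap X_I^\perp$ has dimension $d-\#I$.

\begin{proposition}\label{prop:guard}
It holds that $h_I=\min\{n^+(C)\mid I\text{ guards }C\}$. A list is exact for all sign changes of $X$ if and only if every cell is guarded by one of its members.
\end{proposition}
\begin{pf}
Let $I^*$ be the set of labels of the data in $\spn X_I$. The term $h_I$ is the minimum of
\[
\#\{j\notin I^*\mid p'x_j>0\}+\#\{j\in I^*\mid q'x_j>0\}
\]
over all $p\in X_I^\perp$ and $q\in\spn X_I$ for which none of these inner products vanishes. The sum equals $n^+(C)$ for the cell $C$ that contains $p+\lambda q$ for small $\lambda>0$. The closure of $C$ contains a neighbourhood of $p$ in $X_I^\perp$, so $I$ guards $C$. Every guarded cell arises in this way: take a generic $p\in\overline C\cap X_I^\perp$, and let $q$ be the projection of a point of $C$ onto $\spn X_I$.

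Sign changes alter neither the cells nor their guards. For each cell there is a sign change that makes it the only cell with $n^+=0$. This gives the second claim.
\end{pf}

\begin{proposition}\label{prop:gp}
Let $X$ be in general position. Every cell is guarded by an $m$-set, and a $k$-set guards $C$ if and only if it lies in an $m$-set that guards $C$. In particular,
\begin{equation}\label{eq:vertex}
h_I=\min\{h_J\mid J\supset I,\ \#J=m\}.
\end{equation}
\end{proposition}
\begin{pf}
The cone $\overline C$ is pointed, so each of its nonzero faces contains an extreme ray. Such a ray lies on exactly $m$ of the hyperplanes. Let $J$ be the set of their labels. Near a nonzero point of the ray, $\overline C$ is described by $m$ independent inequalities. Hence every nonempty subset of $J$ guards $C$. If $I$ guards $C$, a ray in the face $\overline C\cap X_I^\perp$ gives $J\supset I$.
\end{pf}

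In \eqref{eq:vertex}, $h_J$ is simply the smaller of the numbers of data points strictly on the two sides of $\spn X_J$.

Some arrangements have far shorter guarding lists than Tur\'an systems. Take $x_i=(1,i,\dots,i^m)$ and $k\ge2$. The cells correspond to the sign sequences with at most $m$ changes. If a cell has $m$ changes, any choice of distinct labels, one next to each change, guards it. We can choose all of them even, or else choose them so that two are consecutive. If the cell has fewer changes, each guarding $m$-set contains $1$, $n$ or two consecutive labels. Thus a fraction $2^{-k}+o(1)$ of the $k$-sets suffices. For $k=d-2$ this is a saving exponential in $d$. We will construct an arrangement that permits no gain over Tur\'an systems.

The first tool is a form of supersaturation \citep{ErdSim83}.

\begin{lemma}\label{lem:super}
For $0<\gamma<\tau$ there are $c>0$ and an integer $b\ge m$ such that the following holds for large $n$. Let $\#\F\le(\tau-\gamma)\binom nk$. Let $V_1,\dots,V_b$ be disjoint sets of at most $2n/b$ labels each, which cover all but at most $n^{2/3}$ labels. Then some $m$ of these sets have at least $c(2n/b)^m$ free transversals.
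\end{lemma}
\begin{pf}
Fix $n_0$ with $T(n_0,m,k)>(\tau-\gamma/2)\binom{n_0}k$. By Markov's inequality, a random $n_0$-set contains fewer than $T(n_0,m,k)$ members of $\F$ with probability at least $\gamma/2$. It then contains a free set. So there are at least $c_0n^m$ free sets, for some $c_0=c_0(\gamma)>0$.

Take $b\ge\max\{m,8/c_0\}$. At most $2n^m/b$ of the free sets have two labels in the same $V_a$, and $o(n^m)$ have an uncovered label. At least $c_0n^m/2$ remain. They are spread over at most $b^m$ choices of $m$ sets, so $c=2^{-m-1}c_0$ works.
\end{pf}

We also use the standard box inequality. Let $\varphi$ be a $\{0,1\}$-valued function on a product of $m$ finite sets, and let $s^0,s^1$ be independent uniform elements of the product. Applying the Cauchy--Schwarz inequality once in each coordinate gives
\begin{equation}\label{eq:box}
\mathbb E\prod_{\omega\in\{0,1\}^m}\varphi(s_1^{\omega_1},\dots,s_m^{\omega_m})\ \ge\ (\mathbb E\varphi)^{2^m}.
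\end{equation}

By a \emph{cube} we mean a simple $m$-polytope given by $m$ pairs of inequalities, whose vertices are obtained by making one inequality of each pair tight, in all $2^m$ ways.

\begin{lemma}\label{lem:cube}
Let $w_1,\dots,w_m$ be a basis of $\R^m$ and $0<\theta\le1/2$. There are $\eta,\rho>0$ with the following property. If $\|u_i^\omega-w_i\|\le\eta$, $|\alpha_i^\omega|\le1/4$ and $\alpha_i^1-\alpha_i^0\ge\theta$ for all $i\le m$ and $\omega\in\{0,1\}$, then
\[
Q=\{z\mid (u_i^0)'z\ge\alpha_i^0,\ (u_i^1)'z\le\alpha_i^1,\ i=1,\dots,m\}
\]
is a cube, and all $z\in Q$ satisfy $\|z\|\le\rho$ and $|(u_i^\omega)'z|\le1/2$.
\end{lemma}
\begin{pf}
If $u_i^\omega=w_i$, then $Q$ is a parallelepiped on which $|w_i'z|\le1/4$. Under small changes of its inequalities, a simple polytope keeps its combinatorial type and its vertices move continuously. The admissible $\alpha_i^\omega$ form a compact set, so one $\eta$ serves for all of them.
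\end{pf}

The last tool is a continuous version of the Cauchy--Schwarz argument of \citet{Gowers01}, often called the generalized von Neumann inequality. It is proved in the appendix.

\begin{lemma}\label{lem:vn}
Let $v_1,\dots,v_\ell\in\R^m$ be unit vectors, $\ell\ge1$, and let $g,f_1,\dots,f_\ell:\R^m\to[-1,1]$ be measurable. Suppose that $g(y)=0$ for $\|y\|>R$ and that $f_j$ is invariant under translations along $v_j$. Then
\[
\Bigl|\int gf_1\cdots f_\ell\Bigr|^{2^\ell}\le C(m,\ell,R)\,\Lambda(g),
\]
where
\[
\Lambda(g)=\int_{\R^\ell}\int_{\R^m}\prod_{\omega\in\{0,1\}^\ell}
g\Bigl(y+\sum_j\omega_j\lambda_jv_j\Bigr)\,dy\,d\lambda .
\]
\end{lemma}

We can now build the arrangement. It consists of random subfamilies of finitely many families of parallel hyperplanes. Any short list misses many small cubes. The difficulty is that the list is chosen after the arrangement, so it might miss only cubes that are cut by other hyperplanes. Lemma~\ref{lem:vn} rules this out.

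\begin{proposition}\label{prop:main}
For $0<\gamma<\tau$ and all large $n$ there is a cloud of $n$ points in general position for which every list with $\#\F\le(\tau-\gamma)\binom nk$ leaves a cell unguarded.
\end{proposition}
\begin{pf}
\emph{Step 1: the construction.} Take $c$ and $b$ from Lemma~\ref{lem:super}. Fix $w_1,\dots,w_b\in\R^m$, any $m$ of them independent. There are $\eta_0,R,\kappa>0$ with the following property, in which $B_M$ is the ball of radius $RM$ about the origin. If $u_1,\dots,u_m$ are within $\eta_0$ of $m$ different vectors $w_a$ and $t_1,\dots,t_m\in\{1,\dots,M\}$, then
\begin{equation}\label{eq:par}
\{y\mid |u_i'y-t_i|<1/4,\ i=1,\dots,m\}
\end{equation}
lies in $B_M$ and has volume at least $\kappa M^{-m}\vol B_M$.

Put $\zeta=(\kappa c)^{2^m}$. Choose an integer $r$ and $0<\theta<1/2$ with
\[
m/r+3m\theta\le\zeta/2 .
\]
Next choose $\eta\le\eta_0$ and $\rho$ so that Lemma~\ref{lem:cube} holds for every $m$ of the $w_a$. Within distance $\eta$ of each $w_a$ choose a \emph{cluster} of $r$ vectors. Choose these $br$ vectors generically, so that any $m$ are independent and none is parallel to the difference of two others. Let $U$ be the set of them, and put $L=\rho\max_{u\in U}\|u\|$. Nothing so far depends on $n$.

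Let $M=\lfloor(2n-n^{2/3})/(br)\rfloor$. For $u\in U$, let $S_u$ be independent uniformly random subsets of $\{1,\dots,M\}$. Take the hyperplanes
\[
H(u,t)=\{y\in\R^m\mid u'y=t\},\qquad u\in U,\ t\in S_u .
\]
With probability tending to one, their number is between $n-n^{2/3}$ and $n$. Complete them to $n$ labelled hyperplanes by adding some that miss the ball of radius $RM+\rho$.

We say that $y$ is \emph{near} $H(u,t)$ if $|u'y-t|<1/4$. A point is near at most one hyperplane with a given normal.

\emph{Step 2: many candidate positions.} Let $\#\F\le(\tau-\gamma)\binom nk$. Each cluster contributes at most $rM\le2n/b$ hyperplanes. By Lemma~\ref{lem:super}, some $m$ clusters, say the first $m$, give at least $c(rM)^m$ free transversals.

For normals $u_1,\dots,u_m$ from these clusters, let $\varphi_y(u_1,\dots,u_m)$ indicate that $y$ is near hyperplanes with these normals which form a free set. By the volume bound for~\eqref{eq:par}, the mean of $\varphi_y$ over the normals and over $y\in B_M$ is at least $\kappa c$.

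Choose $y\in B_M$ and two normals $u_i^0,u_i^1$ from each of the $m$ clusters, uniformly and independently. By \eqref{eq:box} and Jensen's inequality, the following two conditions hold with probability at least $\zeta$:
\begin{itemize}
\item[(a)] for all $i$ and $\omega$, the point $y$ is near a hyperplane $H(u_i^\omega,t_i^\omega)$;
\item[(b)] no $k$ of these hyperplanes with different indices $i$ form a member of $\F$.
\end{itemize}
The probability that $u_i^0=u_i^1$ for some $i$ is at most $m/r$. For a fixed $v\ne0$, the fraction of $y\in B_M$ with $\dist(v'y,\mathbb Z)<\theta$ tends to $2\theta$ as $M\to\infty$. Hence, for large $n$, we can fix $2m$ distinct normals $u_i^\omega$ such that the set $A$ of all $y\in B_M$ that satisfy (a), (b) and
\begin{itemize}
\item[(c)] $\dist\bigl((u_i^1-u_i^0)'y,\mathbb Z\bigr)\ge\theta$ for all $i$
\end{itemize}
has volume at least $(\zeta/2)\vol B_M$.

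\emph{Step 3: each candidate gives a cube.} For $y\in A$ put $\alpha_i^\omega=t_i^\omega-(u_i^\omega)'y$. Then $|\alpha_i^\omega|<1/4$ by (a), and $|\alpha_i^1-\alpha_i^0|\ge\theta$ by (c). After exchanging superscripts where necessary, Lemma~\ref{lem:cube} shows that the $2m$ hyperplanes bound a cube $y+Q$. By (b), the labels at each of its vertices form a free set.

On this cube the linear form $u_i^\omega$ differs from $t_i^\omega$ by at most $3/4$. So no other hyperplane with normal $u_i^\omega$ meets the cube. Let $U_0$ be the set of the remaining normals in $U$. For $u\in U_0$, let $\xi_u(y)$ be the indicator of $\dist(u'y,S_u)>L$. If $\xi_u(y)=1$ for all $u\in U_0$, then no other hyperplane at all meets $y+Q$. We call such a cube \emph{uncut}.

\emph{Step 4: some cube is uncut.} The deterministic functions $\mu_u(y)=\mathbb E\,\xi_u(y)$ satisfy $\mu_u\ge2^{-2L-1}$. We claim that
\begin{equation}\label{eq:replace}
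\frac1{\vol B_M}\Bigl|\int_A\prod_{u\in U_0}\xi_u-\int_A\prod_{u\in U_0}\mu_u\Bigr|
\end{equation}
is bounded by a random variable that does not depend on $\F$ and tends to zero in probability.

Replace the $\xi_u$ by the $\mu_u$ one at a time, and rescale $y$ by $M$. Up to a constant factor, the error made at $u$ is $\int gf_1\cdots f_\ell$, where
\[
g(y)=\mathbf 1\{\|y\|\le R\}\bigl(\xi_u(My)-\mu_u(My)\bigr).
\]
The $f_j$ are the indicators of the individual conditions in (a), (b) and (c), together with the factors $\xi_{\tilde u}$ or $\mu_{\tilde u}$ for $\tilde u\ne u$. Their number does not depend on $n$.

Each $f_j$ depends on $y$ only through its inner products with at most $k$ vectors of $U\setminus\{u\}$, or through its inner product with one difference $u_i^1-u_i^0$. Since $k<m$, the choice of $U$ ensures that $u$ is not in the span of these vectors. Thus $f_j$ is invariant along a unit vector $v_j$ with $u'v_j\ne0$. We choose $v_j$ as a function of the normals only. Lemma~\ref{lem:vn} now bounds the error in terms of $\Lambda(g)\ge0$, however the $f_j$ depend on $\F$ and on the random sets.

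For almost every $\lambda\in\R^\ell$, all the sums $\sum_j\omega_j\lambda_ju'v_j$ with $\omega\ne0$ are nonzero. For large $M$ they exceed $2L/M$ in absolute value. The value $g(y)$ depends only on the part of $S_u$ within distance $L$ of $Mu'y$. It is therefore independent of the other factors in the integrand of $\Lambda(g)$, and it has mean zero. The integrand is bounded and has bounded support, so $\mathbb E\Lambda(g)\to0$ by dominated convergence. Only a bounded number of quantities $\Lambda(g)$ occur over all choices of normals. Markov's inequality proves the claim.

For large $n$ we can thus fix the sets $S_u$ so that, for every $\F$, the expression \eqref{eq:replace} is less than $(\zeta/2)\,2^{-(2L+1)br}$. Then $\int_A\prod\xi_u>0$. So every short list admits an uncut cube all of whose vertices are free.

\emph{Step 5: general position.} Assign to the hyperplane $u'y=t$ the data point $(u,-t)\in\R^d$, and perturb these points into general position. There are finitely many uncut cubes. If the perturbation is small, all of them remain uncut cubes with the same labels at their vertices. The cone over such a cube, placed in $\R^m\times\{1\}$, is the closure of a cell. Its guarding $m$-sets are the label sets of the vertices. If these are free, Proposition~\ref{prop:gp} shows that no member of $\F$ guards the cell.
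\end{pf}

\begin{theorem}\label{thm:main}
Let $1\le k\le d-2$ be fixed.
\begin{itemize}
\item[(i)] For each $n\ge d$ there is a list of at most $t(d-1,k)\binom nk$ tuples that is exact for all data in general position. Every Tur\'an $(n,d-1,k)$-system is exact for such data.
\item[(ii)] There are clouds $X$ of $n$ points in general position such that every list that is exact for all sign changes of $X$ has at least $\bigl(t(d-1,k)-o(1)\bigr)\binom nk$ members.
\end{itemize}
\end{theorem}
\begin{pf}
By Proposition~\ref{prop:gp}, a Tur\'an $(n,m,k)$-system guards every cell. So (i) follows from Proposition~\ref{prop:guard}. Part (ii) follows from Propositions~\ref{prop:guard} and~\ref{prop:main}.
\end{pf}

Every cell of a simple affine arrangement of $n\ge m$ hyperplanes in $\R^m$ has a vertex. Moreover, the perturbation in Step~5 can be chosen to make the affine arrangement simple. The same arguments therefore give the following.

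\begin{corollary}
Fix $1\le k<m$. For a simple arrangement of $n$ hyperplanes in $\R^m$, consider the least number of its flats of codimension $k$ such that every cell has a face of codimension $k$ on one of them. The maximum of this number over all simple arrangements is $\bigl(t(m,k)+o(1)\bigr)\binom nk$.
\end{corollary}

For example, the cells formed by $n$ planes in general position in $\R^3$ can always be guarded by $n^2/4$ intersection lines, and the constant $1/4$ is optimal. The condition $k<m$ is necessary: $t(2,2)=1$, whereas asymptotically a third of the vertices of a line arrangement suffice \citep{Bose13}.

\section{Algorithms}\label{sec:alg}

\subsection{Pruned algorithm, $k=d-2$}

Algorithm~\ref{alg} runs through a Tur\'an system and tests general position along the way. Any $d$ dependent points include a member $I$ of the system. Then either $X_I$ is dependent, or the other two points have dependent projections onto the plane $X_I^\perp$. The latter is detected by checking for zero projections and sorting the others by angle modulo $\pi$. So the algorithm is correct for all data, and it evaluates only $\#\F$ bivariate depths for data in general position.

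\begin{algorithm}[ht]
\caption{Pruned algorithm with a Tur\'an $(n,d-1,d-2)$-system $\F$}\label{alg}
\begin{algorithmic}[1]
\State $h\gets n$
\For{$I\in\F$}
\If{$X_I$ is dependent} \Return the full minimum \eqref{eq:DM}\EndIf
\State project the $x_j$, $j\notin I$, onto $X_I^\perp$
\If{two projections are dependent} \Return the full minimum \eqref{eq:DM}\EndIf
\State $h\gets\min\{h,\text{ bivariate depth w.r.t.\ the projections}\}$
\EndFor
\State\Return $h$
\end{algorithmic}
\end{algorithm}

For $d=4$, split the labels into two halves and use the pairs inside a half. For $d=5$, use Tur\'an's construction. Split the labels into three nearly equal classes $V_0,V_1,V_2$. Take the triples inside a class, and those with two labels in $V_i$ and one in $V_{i+1}$, with indices modulo $3$. The number of projections falls asymptotically by the factors $2$ and $9/4$. By Table~\ref{tab}, the best factor in dimension $d$ lies between $(d-1)/6.239$ and $d-2$.

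\subsection{Adaptive algorithms, $k\le d-2$}

A \emph{term algorithm} is promised data in general position and learns about them only by requesting values $h_I(X)$ with $\#I=k$. Each request may depend on the earlier answers. The output may be any function of the answers, and need not be their minimum.

To bound such algorithms, we hide a polytope in the data so that the depth drops by one while only the terms belonging to its faces change. This is in the spirit of the collapsible simplices of \citet{ES95}. We encode slabs by pairs of points, a familiar device that is also used by \citet{MOP26}.

Write $n=2N+B$ with $B\in\{m,m+1\}$, and call $\{2j-1,2j\}$, $j\le N$, the $j$th \emph{pair} of labels. Fix an integer $f$ with $d\le f\le2m$. The first $f-d$ pairs are \emph{screens}, and the others are \emph{ordinary}. Let $a_1,\dots,a_N\in\R^m$ be such that any $m$ are independent. For a label $i$ in the $j$th pair put $a(i)=a_j$.

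\begin{proposition}\label{prop:hide}
For large $n$ there is a cloud $X$ in general position with the following property. Let $K$ consist of $f$ labels from different ordinary pairs. Suppose that, for some signs $\nu_i$,
\[
P=\{z\in\R^m\mid \nu_i\,a(i)'z\le1,\ i\in K\}
\]
is a simple polytope with $f$ facets. Then there is a cloud $\tilde X$ in general position with $\nHD(\tilde X)=\nHD(X)-1$, such that $h_I(\tilde X)=h_I(X)$ for each $k$-set $I$ that is not contained in the label set of a vertex of $P$.
\end{proposition}
\begin{pf}
\emph{Step 1: clouds from slabs.} Choose $e_1,\dots,e_{N+B}\in\R^m\times\{1\}$ generically. Then any $d$ of the vectors $(a_j,0)$ and $e_l$ are independent, provided that at least one $e_l$ is among them. Put $\sigma_j=1$ for screens and $\sigma_j=-1$ otherwise.

Consider slabs $\Sigma_j=\{z\mid|a_j'z-\beta_j|\le\delta_j\}$ with $\delta_j>0$. Their boundary hyperplanes are called \emph{walls}, and we require that no $m+1$ walls have a common point. For small $\varepsilon>0$, give the labels of the $j$th pair, in either order, to the points
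\[
x_j^\pm=\pm(a_j,-\varepsilon\beta_j)+\varepsilon\sigma_j\delta_je_j .
\]
Give the last $B$ labels to $-e_{N+1},\dots,-e_{N+B}$. For $p=(\varepsilon z,1)$ we have
\begin{equation}\label{eq:limit}
\varepsilon^{-1}p'x_j^\pm\ \longrightarrow\ \pm(a_j'z-\beta_j)+\sigma_j\delta_j\qquad(\varepsilon\to0).
\end{equation}
The limit vanishes on a wall of $\Sigma_j$, which thereby receives a label.

Call a set of labels \emph{regular} if it contains neither a whole pair nor one of the last $B$ labels. We now compute $h_J$ for all $m$-sets $J$ and small $\varepsilon$. In each case $X_J$ turns out to be independent, with no other data point in its span. So the cloud is in general position.

\emph{Step 2: irregular $m$-sets.} Note that $x_j^++x_j^-=2\varepsilon\sigma_j\delta_je_j$. Hence $\spn X_J$ is spanned by one point from each pair that $J$ meets, the $e_j$ of the whole pairs in $J$, and those of the last $B$ points that belong to $J$. As $\varepsilon\to0$, these vectors converge, up to sign, to $m$ of the vectors $(a_j,0)$ and $e_l$, including at least one $e_l$. The limiting hyperplane depends only on $J$ and contains no further $(a_j,0)$ or $e_l$.

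It follows that each pair missed by $J$ has one point on either side of $\spn X_J$. If $J$ contains exactly one point of the $j$th pair, the other is on the side of $\sigma_je_j$. The sides of the last $B$ points outside $J$ are fixed as well. Thus $h_J$ depends neither on the slabs nor on the order of the labels within the pairs. Since $J$ meets at most $m-1$ pairs, $h_J\ge N-m+1$.

\emph{Step 3: regular $m$-sets.} Let $z_J$ be the common point of the walls labelled by $J$. The hyperplane $\spn X_J$ has a normal $(\varepsilon z,1)$ with $z\to z_J$. Let $s^+(J)$ be the number of closed screen slabs that contain $z_J$. Let $s^-(J)$ be the number of ordinary slabs that contain $z_J$ in their interior.

We count the points on the positive side by~\eqref{eq:limit}. A pair missed by $J$ contributes $1+\sigma_j$ if $z_J\in\Sigma_j$, and $1$ otherwise. A pair met by $J$ contributes $1$ if it is a screen, and $0$ otherwise. The last $B$ points are on the negative side. The total is $N-m+s^+(J)-s^-(J)$. This is at most $N-1$, while $n-m\ge2N$, so the positive side is the smaller one:
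\begin{equation}\label{eq:reg}
h_J=N-m+s^+(J)-s^-(J).
\end{equation}

\emph{Step 4: the cloud $X$.} Choose generic $\beta_j$ and small $\delta_j$, so that no point lies in $m+1$ slabs. Let $s(J)$ be the number of screen labels in $J$. Then $h_J(X)=N-m+s(J)$ for regular $J$, and $\nHD(X)=N-m$.

\emph{Step 5: the cloud $\tilde X$.} Call the screens and the pairs that meet $K$ \emph{central}. Give the screens $\beta_j=0$ and small generic half-widths $\delta_j$. Give the noncentral pairs generic $\beta_j$ and half-width $\lambda$, where $\lambda$ is chosen sufficiently small after the screen widths. For $i\in K$ use the slab
\[
-D\lambda\le\nu_i\,a(i)'z\le\lambda,
\]
and let $i$ label the wall $\nu_i\,a(i)'z=\lambda$. The constant $D$ is so large that the opposite walls miss $\lambda P$. These $f$ slabs intersect in $\lambda P$. The system has three properties.

First, $m+1$ slabs can meet only if all of them are central. This holds because the slabs are thin and the other offsets are generic.

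Second, if a regular $J$ consists of central labels and includes a screen label, then $z_J$ lies in no ordinary slab other than those of $J$. By the first property it suffices to consider a central ordinary pair $l$ missed by $J$. Write $a_l=\sum_jc_ja_j$, summing over the pairs met by $J$. All $c_j$ are nonzero. As $\lambda\to0$, the value $a_l'z_J$ tends to a sum $\sum\pm c_j\delta_j$ over the screens met by $J$. This sum is nonzero for generic $\delta_j$.

Third, if a regular $J$ lies in the pairs that meet $K$, then $z_J=O(\lambda)$ is interior to all $f-d$ screen slabs.

These properties, and the combinatorial type of the intersection of the $f$ slabs, are stable under small translations of the walls. Use such translations to ensure that no $m+1$ walls meet, and let $\tilde X$ be the resulting cloud.

We apply~\eqref{eq:reg}. If a regular $J$ has a noncentral label, the first property gives $h_J(\tilde X)=N-m+s(J)$. In the situation of the second property, $s^-(J)=0$, so $h_J(\tilde X)\ge N-m+s(J)$. In the situation of the third, $s(J)=0$ and $s^+(J)=f-d$. Further, $s^-(J)\le f-m=f-d+1$, with equality exactly if $J$ labels a vertex of $P$.

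Hence the vertices of $P$ have $h_J(\tilde X)=N-m-1$, and every other regular $J$ has $h_J(\tilde X)\ge N-m+s(J)$. Together with Step~2, this gives $\nHD(\tilde X)=N-m-1$.

Finally, let $I$ be a $k$-set contained in no vertex of $P$, and use~\eqref{eq:vertex}. The irregular $J\supset I$ have the same values in both clouds. If $I$ is regular, the minimum over the regular $J\supset I$ is $N-m+s(I)$ in both clouds. It is attained by adding $m-k\ge1$ noncentral labels. So $h_I(\tilde X)=h_I(X)$.
\end{pf}

\begin{theorem}\label{thm:adaptive}
Let $1\le k\le d-2$ be fixed. There are clouds of $n$ points in general position on which every error-free term algorithm, deterministic or randomized, requests at least $\bigl(t(d-1,k)-o(1)\bigr)\binom nk$ terms with probability one.
\end{theorem}
\begin{pf}
Fix $0<\gamma<\tau$ and let $f=2m$. Take $c$ and $b$ from Lemma~\ref{lem:super}, and vectors $w_1,\dots,w_b$ of which any $m$ are independent. Choose $\eta$ so that Lemma~\ref{lem:cube} holds with $\theta=1/2$ for every $m$ of them. Divide the ordinary pairs into $b$ nearly equal classes, and choose the $a_j$ of each class within $\eta$ of the corresponding $w_a$. Let $X$ be the cloud from Proposition~\ref{prop:hide}.

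Suppose that, with positive probability, the algorithm stops on $X$ after requesting a particular list $\F$ of at most $(\tau-\gamma)\binom nk$ tuples. By Lemma~\ref{lem:super}, the label sets of some $m$ classes have a fraction at least $c$ of free transversals. Choose two labels independently from each of these sets. By~\eqref{eq:box}, all $2^m$ resulting transversals are free with probability at least $c^{2^m}$. Two of the chosen labels come from the same pair with probability $O(1/n)$.

So for large $n$ there is a set $K$ of $2m$ labels from different ordinary pairs, two from each of the $m$ classes, whose transversals are all free. Give opposite signs $\nu_i$ to the two labels of each class. By Lemma~\ref{lem:cube} and scaling, $P$ is a cube, and its vertices are these transversals. The cloud $\tilde X$ therefore gives the same answers on $\F$ as $X$, but has a different depth. The algorithm errs with positive probability on one of the two clouds, a contradiction.
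\end{pf}

\subsection{Subsampling, $k\le d-2$}

The same construction shows what can be gained by allowing errors.

\begin{corollary}\label{cor:mc}
Let $1\le k\le d-2$ be fixed. Consider term algorithms that return the depth with probability at least $2/3$ on every cloud in general position. The least possible worst-case expected number of requests lies between
\[
\Bigl(\frac13-o(1)\Bigr)\binom nk\Big/\binom dk
\qquad\text{and}\qquad
2\binom nk\Big/\binom dk .
\]
\end{corollary}
\begin{pf}
The closure of an optimal cell is a cone over an $m$-polytope. This polytope has at least $\binom dk$ faces of codimension $k$, each of which gives a different guarding $k$-set. If each tuple is requested independently with probability $2/\binom dk$, all of these are missed with probability at most $e^{-2}$. This proves the upper bound.

For the lower bound, use Proposition~\ref{prop:hide} with $f=d$ and a uniformly random regular $d$-set $K$. The vectors $a(i)$, $i\in K$, satisfy a linear relation with nonzero coefficients. If the $\nu_i$ are the signs of these coefficients, then $P$ is a simplex.

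Run the algorithm on $X$ and $\tilde X$ with the same random bits. The outputs must differ with probability at least $1/3$. They can differ only if the run on $X$ requests a subset of $K$. That run is independent of $K$, and a given $k$-set lies in $K$ with probability at most $(1+o(1))\binom dk/\binom nk$. A union bound gives the claim.
\end{pf}

\section{Data in non-general position}\label{sec:ties}

Formula~\eqref{eq:DM} holds without general position. Call a list \emph{universal} if it is exact for all clouds of $n$ nonzero points that span $\R^d$. We use two results from extremal combinatorics. By \citet{Erdos64}, a $k$-uniform hypergraph on $n$ vertices that contains no copy of a fixed $k$-partite $k$-uniform hypergraph has $o(n^k)$ edges. By \citet{GJLX23}, for fixed $\ell\ge4$, a graph that contains no copy of the graph of the prism over a $2\ell$-gon has $O(n^{3/2})$ edges.

\begin{theorem}\label{thm:ties}
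If $k=2$ and $d\ge4$, or if $k=3$ and $d=5$, then every universal list has $(1-o(1))\binom nk$ members. For $k=2$ and $d=4$, the largest number of pairs that a universal list can omit is $\Theta(n^{3/2})$.
\end{theorem}
\begin{pf}
Let $P$ be an $m$-polytope. Take as data the points $(y,1)$, where $y$ runs through the vertices of $P$ and enough interior points. Exactly one cell has $n^+=0$, and its closure is the polar of the cone over $P$. By the duality of faces, an independent $k$-set guards this cell if and only if its points lie in a $(k-1)$-dimensional face of $P$. The labels can be assigned freely. So the tuples omitted by a universal list cannot contain a copy of the hypergraph of these $k$-sets.

For $k=2$ take $P=[0,1]^m$, whose graph is bipartite. For $k=3$ and $d=5$ take the $24$-cell, whose vertices are the permutations of $(\pm1,\pm1,0,0)$ and whose two-dimensional faces are triangles. Colour each vertex by the unordered partition of $\{1,2,3,4\}$ into its support and the complement. There are three colours. The supports of adjacent vertices share exactly one index, so each triangle has all three colours. In both cases the hypergraph is $k$-partite, and the first claim follows.

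For $d=4$, the prism over an octagon shows that only $O(n^{3/2})$ pairs can be omitted. Conversely, omit the edges of a graph of girth at least six with $\Omega(n^{3/2})$ edges, such as the incidence graph of a finite projective plane. For any cloud and any cell, the polar cone is generated by suitably signed data points and is a cone over a $3$-polytope. Choose one label for each vertex of this polytope. Every edge then gives a guarding pair. By Euler's formula the polytope has a face with at most five sides, so one of these pairs has not been omitted.
\end{pf}

\section{Conclusions}

For fixed $k\le d-2$ and data in general position, the fraction of the terms of~\eqref{eq:DM} that is needed tends to $t(d-1,k)$. A single list attains this fraction. In the worst case it cannot be lowered by knowing the data up to signs, nor by adapting to the values of earlier terms. For bivariate projections the optimal saving is thus of order $d$, and it rises to order $d^2$ for term algorithms that may err with probability $1/3$. In dimension five, an asymptotic saving beyond $9/4$ in either error-free setting is possible if and only if Tur\'an's tetrahedron conjecture fails.

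For arbitrary data in dimensions four and five, the full enumeration of \citet{DM16} with $k=d-2$ is asymptotically optimal among fixed lists. We do not know whether this remains true for $d\ge6$. The proof of Theorem~\ref{thm:ties} would extend if there were a $(d-1)$-polytope with a $(d-2)$-colourable graph all of whose ridges are simplices.

\appendix

\section{Proof of Lemma~\ref{lem:vn}}

For a function $\psi$ write $\Delta_\lambda\psi(y)=\psi(y)\psi(y+\lambda v_\ell)$, and put $G=gf_1\cdots f_{\ell-1}$. Integrate first along $v_\ell$, where $f_\ell$ is constant, and then apply the Cauchy--Schwarz inequality on $v_\ell^\perp$. This gives
\begin{align*}
\Bigl|\int Gf_\ell\Bigr|^2
&\le(2R)^{m-1}\int_{v_\ell^\perp}\Bigl(\int_\R G(z+\lambda v_\ell)\,d\lambda\Bigr)^2dz\\
&=(2R)^{m-1}\int_{-2R}^{2R}\Bigl(\int\Delta_\lambda G\Bigr)d\lambda .
\end{align*}
For $\ell=1$ this is the assertion. For $\ell>1$, raise both sides to the power $2^{\ell-1}$. By Jensen's inequality,
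\[
\Bigl|\int Gf_\ell\Bigr|^{2^\ell}\le C'\int_{-2R}^{2R}
\Bigl|\int\Delta_\lambda g\prod_{j<\ell}\Delta_\lambda f_j\Bigr|^{2^{\ell-1}}d\lambda ,
\]
where $C'$ depends only on $m$, $\ell$ and $R$. The function $\Delta_\lambda g$ vanishes outside the ball of radius $R$, and $\Delta_\lambda f_j$ is invariant along $v_j$. By induction, the integrand is at most $C(m,\ell-1,R)\,\Lambda'(\Delta_\lambda g)$, where $\Lambda'$ is formed with $v_1,\dots,v_{\ell-1}$. Since $\int\Lambda'(\Delta_\lambda g)\,d\lambda=\Lambda(g)$, the lemma follows.\qed

\end{document}
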